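\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\K{\mathcal{K}}
\def\X{\mathcal{X}}
\def\R{\mathbb{R}}

\title{A Short Proof of the $1-\frac{c}{e}$ Guarantee for\\ Monotone Strongly DR-Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strongly DR-submodular functions have marginal returns that decrease at least at a fixed rate $\mu$. For monotone, $L$-smooth functions of this kind with curvature $c$, Sadeghi and Fazel showed that their SDRFW algorithm reaches the approximation ratio $1-\frac{c}{e}$ in $\lceil L/\mu\rceil$ iterations. We prove this theorem from the definitions in a few lines, replacing the potential function analysis by the classical greedy recursion with one extra term. We also clarify where the objective must be defined. The original proof applies the hypotheses at points that may be infeasible, and we show that the guarantee can fail if they hold only on the feasible set. A separate refinement of our recursion establishes the guarantee on box domains, which the original argument does not cover in general.
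\end{abstract}

\section{Introduction}\label{sec:intro}
A set function $F$ is submodular if an element is worth less when more has already been chosen:
\[
F(A\cup\{j\})-F(A)\geq F(B\cup\{j\})-F(B)\qquad\text{for } A\subseteq B,\ j\notin B.
\]
For monotone $F$, this Diminishing Returns (DR) property leads to a famously short analysis of the greedy algorithm with a budget of $K$ elements. Every step multiplies the gap to the optimum by at most $1-\frac1K$, so at most a $\frac1e$ fraction of the gap survives \citep{nwf}.

The continuous analogues of these functions are called DR-submodular. In the smooth monotone case, the Frank-Wolfe variant of \citet{bian} approaches the ratio $1-\frac1e$ with an additive error of order $1/K$ after $K$ iterations. \citet{sf} removed this error for \emph{strongly} DR-submodular functions and improved the ratio to $1-\frac{c_f}{e}$, where $c_f$ is the curvature of the objective $f$. This is their main result (Theorem 1 of their paper), and theirs is the only proof of it that we know. Following \citet{feldman}, it bounds the increments of a time-varying potential function.

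\subsection{Contributions}
We show that the classical gap argument is enough.

\noindent$\bullet$ In Section~\ref{sec:main}, we prove the theorem of Sadeghi and Fazel with the same algorithm, iteration count and ratio. The gap of the non-linear part of $f$ obeys the greedy recursion with one extra term, and the extra terms add up to exactly what the linear part requires. The proof uses no lemma and no outside result.

\noindent$\bullet$ Both that proof and the original one need the domain of $f$ to contain the sum of each iterate and the optimal point. In Section~\ref{sec:box}, we remove this requirement when the domain is a box.

\noindent$\bullet$ In Section~\ref{sec:example}, we show by a two-dimensional example that the requirement cannot be removed for arbitrary convex domains.

Section~\ref{sec:main} is independent of the later sections. One calculation for Section~\ref{sec:box} is deferred to the Appendix.

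\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $\preceq$, $\vee$ and $\wedge$ for the coordinate-wise order, maximum and minimum, and $\|\cdot\|$ for the Euclidean norm. The objective $f$ is differentiable on a convex domain $\X\subseteq\R_+^n$. The feasible set $\K\subseteq\X$ is closed and convex and contains $0$, and $x^*$ maximizes $f$ over $\K$. We call $f$ normalized if $f(0)=0$. As in \citet{sf}, monotonicity is used in the form $\nabla f\succeq0$.

\noindent\textbf{Strongly DR-submodular functions.} For $\mu>0$, the function $f$ is $\mu$-strongly DR-submodular if
\[
\nabla f(y)\preceq\nabla f(x)-\mu(y-x)\qquad\text{for all } x\preceq y \text{ in }\X.
\]
Its derivative along a non-negative direction is then non-increasing, so the fundamental theorem of calculus applies on every segment with such a direction.

\noindent\textbf{Smooth functions.} The function $f$ is $L$-smooth if
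\[
f(y)-f(x)\geq\langle\nabla f(x),y-x\rangle-\tfrac L2\|y-x\|^2\qquad\text{for all }x,y\in\X.
\]

\noindent\textbf{Curvature.} The curvature of a monotone $f$ is the least $c_f\in[0,1]$ such that $\nabla f(y)\succeq(1-c_f)\nabla f(x)$ for all $x,y\in\X$. This is the definition of \citet{sf} with the denominators cleared. Put
\[
\ell_i=\inf_{y\in\X}\nabla_if(y),\qquad g(x)=f(x)-\langle\ell,x\rangle.
\]
By these definitions, $(1-c_f)\nabla f\preceq\ell\preceq\nabla f$, that is,
\begin{equation}\label{eq:curv}
0\preceq\nabla g\preceq c_f\nabla f.
\end{equation}
Subtracting a linear function affects neither smoothness nor strong DR-submodularity, so $g$ inherits both from $f$.

For set functions, curvature goes back to \citet{cc}. The idea of splitting off a linear part is due to \citet{svw}, who used it to obtain the optimal ratio $1-\frac ce$. \citet{feldman} eliminated a guessing step from their algorithm by giving $g$ a weight that grows with time. The discrete weights used below also appear in \citet{harshaw}.

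\section{Analysis of the SDRFW algorithm}\label{sec:main}
Algorithm~\ref{alg} restates the Strongly DR-submodular Frank-Wolfe (SDRFW) algorithm using the abbreviations
\[
\rho=1-\tfrac1K,\qquad w_k=\rho^{K-k-1},\qquad m_k(v)=\langle\nabla g(x_k),v\rangle-\tfrac\mu2\|v\|^2.
\]
We take $0^0=1$, so $0<w_k\leq1$ for $0\leq k<K$. Every iterate is a convex combination of $0,v_0,\dots,v_{K-1}$ and is therefore feasible.

\begin{algorithm}[h]
\caption{SDRFW \citep{sf}}\label{alg}
\begin{algorithmic}
\STATE $x_0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE $v_k=\argmax_{v\in\K}\ \big(w_km_k(v)+\langle\ell,v\rangle\big)$.
\STATE $x_{k+1}=x_k+\frac1Kv_k$.
\ENDFOR
\STATE \textbf{Output}: $x_K$.
\end{algorithmic}
\end{algorithm}

\citet{sf} do not distinguish $\X$ from $\K$ in their statement, but their proof evaluates $g$ at $x_k+x^*$ and applies the hypotheses there. We make this convention explicit.

\begin{theorem}[\citealp{sf}]\label{thm:main}
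Let $f$ be normalized, monotone, $\mu$-strongly DR-submodular and $L$-smooth on $\X$. Run Algorithm~\ref{alg} with any positive integer $K\geq L/\mu$, for instance $K=\lceil L/\mu\rceil$, and suppose that $x_k+x^*\in\X$ for all $k<K$. Then
\[
f(x_K)\geq(1-c_f\rho^K)f(x^*)\geq\Big(1-\frac{c_f}{e}\Big)f(x^*).
\]
\end{theorem}

\begin{proof}
Let $r_k=g(x^*)-g(x_k)$. Since $g$ is monotone and $\mu$-strongly DR-submodular,
\begin{equation}\label{eq:upper}
r_k\leq g(x_k+x^*)-g(x_k)\leq\int_0^1\langle\nabla g(x_k)-\mu sx^*,x^*\rangle\,ds=m_k(x^*).
\end{equation}
Apply in turn smoothness with $L/K\leq\mu$, the choice of $v_k$, and \eqref{eq:upper}:
\begin{equation}\label{eq:rec}
r_{k+1}\leq r_k-\frac{m_k(v_k)}{K}
\leq r_k-\frac{m_k(x^*)}{K}+\frac{\langle\ell,v_k-x^*\rangle}{Kw_k}
\leq\rho r_k+\frac{\langle\ell,v_k-x^*\rangle}{Kw_k}.
\end{equation}
Unrolling this recursion multiplies the last term by $\rho^{K-k-1}=w_k$. As $x_K$ is the average of the $v_k$, we get $r_K\leq\rho^Kr_0+\langle\ell,x_K-x^*\rangle$, which says that
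\[
f(x^*)-f(x_K)\leq\rho^Kg(x^*).
\]
Finally, integrating \eqref{eq:curv} from $0$ to $x^*$ gives $g(x^*)\leq c_ff(x^*)$, and $\rho^K\leq\frac1e$.
\end{proof}

The recursion also explains the algorithm. Progress on $g$ at step $k$ is discounted by the $K-k-1$ contractions that follow it, and $w_k$ is exactly this discount.

For comparison, \citet{sf} first derive a strong concavity lemma from the Hessian. They then introduce the potential $\rho^{K-k}g(x_k)+\langle\ell,x_k\rangle$, expand its increments, cancel the terms in $g(x_k)$, $\|x^*\|^2$ and $\|v_k\|^2$, sum a geometric series, and recombine the two parts of $f$. The potential and the geometric series also occur in the set function analyses of \citet{feldman} and \citet{harshaw}. In our proof, the lemma shrinks to the integral in \eqref{eq:upper}, which needs only one derivative, and the remaining steps are replaced by unrolling \eqref{eq:rec}.

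The one-step estimates in \eqref{eq:upper} and \eqref{eq:rec} are those of Sadeghi and Fazel. We use them at the same points, so our proof applies whenever theirs does. The saving comes from tracking the gap of $g$ alone. For $\ell=0$, this is the argument of \citet{nwf}, a continuous-time form of which can be found in \citet[Section 3.3]{du}.

\section{Box domains}\label{sec:box}
DR-submodular functions are commonly given on a box $\X=\{x:0\preceq x\preceq u\}$ \citep{bian,du}. Then $x_k+x^*$ may leave the domain, and the bound $r_k\leq m_k(x^*)$ can be false. For example, if $f(x)=x-\frac12x^2$ on $\X=\K=[0,1]$, then $r_k-m_k(x^*)=\frac12x_k^2$. We now show that the unmodified algorithm nevertheless keeps its guarantee. The idea is to subtract the overlap $x_k\wedge x^*$ from both $x^*$ and $v_k$ before comparing them.

\begin{lemma}\label{lem:box}
Let $f$ be monotone, $\mu$-strongly DR-submodular and $L$-smooth on $\X=\{x:0\preceq x\preceq u\}$, and let $K\geq L/\mu$. Put $r_k=g(x^*)-g(x_k)$, $y_k=x_k\wedge x^*$ and
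\[
E_k=\|x^*-v_k\|^2-2\langle y_k,x^*-v_k\rangle+2\langle y_k,u-x_{k+1}\rangle+\tfrac1K\|y_k\|^2.
\]
Then, for $0\leq k<K$,
\[
r_{k+1}\leq\rho r_k+\frac{\langle\ell,v_k-x^*\rangle}{Kw_k}-\frac{\mu}{2K}E_k.
\]
\end{lemma}

\begin{proof}
The point $x_k\vee x^*=x_k+(x^*-y_k)$ is in the box, and $x^*-y_k\succeq0$. Integrating as in \eqref{eq:upper} gives
\begin{equation}\label{eq:b1}
r_k\leq g(x_k\vee x^*)-g(x_k)\leq m_k(x^*-y_k).
\end{equation}
The point $p=x_{k+1}-\frac1Ky_k$ is also in the box, and smoothness gives $K(g(p)-g(x_k))\geq m_k(v_k-y_k)$. On the whole box, $\nabla g(x)\succeq\nabla g(u)+\mu(u-x)\succeq\mu(u-x)$. Integrating this bound from $p$ to $x_{k+1}$, we obtain
\begin{equation}\label{eq:b2}
K(r_k-r_{k+1})\geq m_k(v_k-y_k)+\mu\langle y_k,u-x_{k+1}\rangle+\frac{\mu}{2K}\|y_k\|^2.
\end{equation}
Since $v_k$ maximizes the $\mu$-strongly concave function $m_k(\cdot)+\langle\ell,\cdot\rangle/w_k$ over the convex set $\K$,
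\begin{align*}
m_k(v_k-y_k)-m_k(x^*-y_k)&=m_k(v_k)-m_k(x^*)-\mu\langle y_k,x^*-v_k\rangle\\
&\geq\frac{\langle\ell,x^*-v_k\rangle}{w_k}+\frac\mu2\|x^*-v_k\|^2-\mu\langle y_k,x^*-v_k\rangle.
\end{align*}
Subtract \eqref{eq:b1} from \eqref{eq:b2}, insert this bound and divide by $K$.
\end{proof}

An individual $E_k$ may be negative, but we check in the Appendix that $\sum_kw_kE_k\geq0$. This yields the following result.

\begin{theorem}\label{thm:box}
If $\X=\{x:0\preceq x\preceq u\}$, then Theorem~\ref{thm:main} holds without the condition $x_k+x^*\in\X$.
\end{theorem}

In particular, $\K$ need not be down-closed, and nothing is assumed about $f$ outside the box.

\section{A numerical example}\label{sec:example}
The following instance, which can be solved by hand, shows that some condition on the domain is necessary. Let $\X=\K=\{(p,q)\in\R_+^2:p+q\leq1\}$, fix $a\geq1$, and define
\[
f(p,q)=(a+1)p+aq-\tfrac a2p^2-apq-\tfrac12q^2,\qquad
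\nabla f(p,q)=\big(1+a(1-p-q),\ a(1-p)-q\big).
\]
On this triangle, $f$ is normalized, monotone, $1$-strongly DR-submodular and $2a$-smooth, with $\ell=(1,0)$ and $c_f=1$.

Suppose that $x_k=(\frac kK,0)$, as is the case for $k=0$. Then $\nabla g(x_k)=(b,b)$ with $b=a(1-\frac kK)$. The strictly concave function that defines $v_k$ has gradient $(w_kb+1-w_k,\ w_kb)$ at the vertex $(1,0)$. Both entries are non-negative and the first is at least the second, so this vertex is the maximizer. By induction, $x_K=(1,0)$ for every $K$, and
\[
\frac{f(x_K)}{f(x^*)}\leq\frac{f(1,0)}{f(0,1)}=\frac{a+2}{2a-1}.
\]
This equals $\frac35<1-\frac1e$ for $a=13$ and tends to $\frac12$ as $a\to\infty$. Hence the theorem of \citet{sf} cannot be read as placing hypotheses on $\K$ alone.

\section{Conclusion and future work}
The $1-\frac{c_f}{e}$ guarantee of SDRFW follows by unrolling the greedy recursion for the non-linear part of the objective. A refinement of the same recursion covers box domains. The hypotheses cannot be restricted to an arbitrary feasible set, and we leave open the exact worst-case ratio of SDRFW in that situation. Section~\ref{sec:example} shows that it is at most $\frac12$.

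\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:box}}
Unrolling Lemma~\ref{lem:box} gives
\[
f(x^*)-f(x_K)\leq\rho^Kg(x^*)-\frac{\mu}{2K}\sum_{k=0}^{K-1}w_kE_k.
\]
Since $g(x^*)\leq c_ff(x^*)$, it suffices to show that the sum is non-negative. It splits over the coordinates, so we fix one coordinate and treat all vectors as scalars in $[0,u]$. Define
\[
\psi_k=\Big(1-\frac kK\Big)\,y_k\Big(y_k-\frac uK\Big),\qquad\text{so that }\psi_0=\psi_K=0.
\]
We claim that $E_k\geq K(\psi_{k+1}-\rho\psi_k)$. Multiplying the claim by $w_k$ and summing gives $\sum_kw_kE_k\geq K(\psi_K-\rho^K\psi_0)=0$, as required.

To prove the claim, fix $k<K$, put $t=k/K$, and write $x,y,v$ for $x_k,y_k,v_k$. We have $y_{k+1}=y+\delta/K$ for some $0\leq\delta\leq v\leq u$. Hence
\[
y_{k+1}\Big(y_{k+1}-\frac uK\Big)
=y\Big(y-\frac uK\Big)+\frac{2y\delta}{K}-\frac{\delta(u-\delta)}{K^2}
\leq y\Big(y-\frac uK\Big)+\frac{2yv}{K},
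\]
and therefore
\[
K(\psi_{k+1}-\rho\psi_k)\leq B:=2\Big(1-t-\frac1K\Big)yv-ty\Big(y-\frac uK\Big).
\]
Substituting $x_{k+1}=x+v/K$ into $E_k$ and completing a square, we find
\[
E_k-B=(x^*-v-ty)^2+t(1-t)y^2+y\Big[2(tu-x)+2(1-t)(u-x^*)-\frac{tu-y}{K}\Big].
\]
Both $tu-x$ and $u-x^*$ are non-negative, and $y=\min\{x,x^*\}$ gives $tu-y\leq(tu-x)+(u-x^*)$. As $\frac1K\leq1-t\leq1$, the bracket is non-negative. Thus $E_k\geq B$, which proves the claim. \qed

\end{document}
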